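\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{\bf #1.}}
\newcommand{\sub}[1]{\vspace{1mm}\noindent --- \emph{#1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\Rf}{R^{\mathrm{fair}}}

\title{The Optimal Regret of Assigning I.I.D.\ Batches of Decisions\\ to Experts with Unknown Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a court or a program committee distributes cases among its members, the outcome of a case depends on who receives it. Valera, Singla and Gomez-Rodriguez modeled each of $n$ experts by a deterministic rule with unknown, group-specific thresholds. They bounded by $O(\sqrt T)$ the regret of assigning $m$ cases per round by posterior sampling. Their bound needs discrete features and grows exponentially with $m$. How much does it really cost to learn the thresholds?

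In this paper, we answer this question for batches drawn i.i.d.\ from an arbitrary distribution. For every prior, exact posterior sampling has Bayesian regret $O(n\log(mT))$. Under per-round fairness constraints, this bound also holds for its expected excess violation of the constraints. Moreover, for $2\le m\le n$, $T\ge n^2$, a known batch distribution and no fairness constraints, the minimax regret is
\[
\Theta\Big(m\log T+\frac{n\log T}{\log(2+(\log T)/m)}\Big).
\]
In this range, posterior sampling is optimal up to a constant factor exactly when $m=\Omega(\min\{n,\log T\})$. Otherwise, the optimal Bayesian rate is attained by combining it with a shortlist of experts.
\end{abstract}

\section{Introduction}
Experts who agree about the risk that a case carries may still decide it differently, because they apply different thresholds. An institution can therefore make its decisions more accurate and more fair by choosing who decides what. Valera, Singla and Gomez-Rodriguez~\cite{valera} turned this observation into a learning problem. In each of $T$ rounds, $m$ cases are matched to distinct members of a pool of $n$ experts, whose thresholds must be inferred from their decisions. By a reduction to reinforcement learning~\cite{osband}, they bounded the regret of posterior sampling by $O(N_x\sqrt{N_aT\log(N_xN_aT)})$. Here $N_a=n!/(n-m)!$ counts the assignments and $N_x$ counts the possible batches, so the bound is vacuous for continuous features.

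General results on contextual bandits have since removed some of these limitations. Information-theoretic arguments~\cite{neu} avoid the dependence on the number of contexts. The semi-bandit algorithm of Qin and Zhang~\cite{qin} has regret $\tilde O(m\sqrt{nT\log|\mathsf F|})$ on matchings, for a finite class $\mathsf F$ of reward functions. Both rates remain of order $\sqrt T$. The polylogarithmic bounds of Foster et al.~\cite{foster} scale with the number of actions and the inverse of a uniform reward gap, whereas here there are $N_a$ actions and the gaps can be arbitrarily small. Bounds for noiseless feedback in terms of the eluder dimension~\cite{wen} do not apply, since this dimension is infinite for thresholds on a continuum. Recent work on routing tasks to agents~\cite{wu} studies a different model, with long-run capacity constraints. We know of no earlier logarithmic bound for the problem of~\cite{valera} that is uniform over batch distributions.

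In this paper, we assume that the batches are i.i.d.; the cases within a batch may be dependent. We show the following.
\begin{itemize}[noitemsep]
\item[I.] For every prior, exact posterior sampling has Bayesian regret $O(n\log(mT))$, without knowing the batch distribution or the horizon. The same bound holds for its expected excess violation of the fairness constraints (Theorem~\ref{th:ps}). Each constrained matching can be found exactly in polynomial time (Proposition~\ref{prop:known}), where~\cite{valera} uses a bi-criteria $1/2$-approximation.
\item[II.] If the batch distribution and the horizon $T\ge m$ are known, both bounds can be lowered to $O(\Lambda)$ (Theorem~\ref{th:short}), where
\begin{equation}\label{eq:rate}
\Lambda=m\ln T+\frac{n\ln T}{\ln(2+(\ln T)/m)}.
\end{equation}
\item[III.] For $2\le m\le n$ and $T\ge n^2$, even without fairness constraints, the worst-case regret is $\Omega(\Lambda)$ for every algorithm and $\Omega(n\log T)$ for posterior sampling (Theorem~\ref{th:lower}). Hence both regret bounds are tight in this range.
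\end{itemize}

Our proofs build on several known ideas. The identity in law between the sampled and the true parameter is the starting point of~\cite{osband,russo}. That a random point of a region of uncertainty tends to remove a constant fraction of it goes back to selective sampling~\cite{cal}. In our setting, the cases that an expert receives depend on the changing beliefs about all the other experts, and we handle this with a potential that combines two measures of the region. The shortlist uses randomized selection~\cite{hoare} and accepts and rejects experts in phases, as in the identification of several best arms~\cite{bubeck}. The lower bounds embed a form of apple tasting~\cite{apple} in a matching.

\section{Preliminaries}
In this section, we recall the decision rules of~\cite{valera} and the way their utility and fairness are measured.

\xhdr{Threshold decision rules}
A \emph{case} is a pair $(p,z)$, where $z\in\{0,1\}$ is the group of an individual and $p\in[0,1]$ is her \emph{risk}, the conditional probability of a positive label given her features. Features enter only through $p$. Expert $v\in[n]$ \emph{accepts} the case (decision $1$) if $p\ge\theta_{v,z}$ and \emph{rejects} it (decision $0$) otherwise, where $\theta\in[0,1]^{n\times2}$. A \emph{batch} is a list $x=((p_i,z_i))_{i\in[m]}$ with $m\le n$. An \emph{assignment} is an injection $a:[m]\to[n]$, and it produces a decision vector $d(a,\theta,x)\in\{0,1\}^m$.

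\xhdr{Utility and fairness}
For a given cost $c\in(0,1)$, the utility of a decision vector is $u_x(d)=\sum_i d_i(p_i-c)$. The benefit of group $z$ is $b_{x,z}(d)=\sum_{i:z_i=z}f(d_i)$, where $f(d)=d$ or $f(d)=1-d$. A fairness constraint asks that this benefit lie in a given nonempty closed interval $\mathcal B_z(x)$. The disparate impact constraints of~\cite{valera} have this form, and $\mathcal B_z(x)=[0,m]$ imposes no constraint. We measure the violation by
\[
\viol_x(d)=\sum_{z}\mathrm{dist}\big(b_{x,z}(d),\mathcal B_z(x)\big).
\]
Changing one decision changes each of $u_x$ and $\viol_x$ by at most $1$.

An assignment is \emph{optimal} if it minimizes the violation and, subject to that, maximizes the utility. If the constraints are feasible, this is the best assignment that satisfies them. We fix a measurable choice $a^*(\theta,x)$ of an optimal assignment and write $d^*(\theta,x)$ for its decision vector.

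\section{Problem Formulation}
In this section, we define the sequential process and its regret.

\xhdr{Sequential decision making}
The thresholds $\theta$ are drawn from a known prior $\Pi$, which may correlate experts and groups. Independently, batches $x_1,x_2,\dots$ are drawn i.i.d.\ from a distribution $\Dcal$. In round $t$, the algorithm sees $x_t$, chooses an assignment and observes the resulting decisions $d_t$. With $d_t^*=d^*(\theta,x_t)$, its regret and its excess violation are
\[
R(T)=\EE\sum_{t=1}^T\big[u_{x_t}(d_t^*)-u_{x_t}(d_t)\big],\qquad
\Rf(T)=\EE\sum_{t=1}^T\big[\viol_{x_t}(d_t)-\viol_{x_t}(d^*_t)\big].
\]
Both are cumulative, and every term of $\Rf(T)$ is nonnegative. Throughout, $T\ge2$, $H_T=\sum_{t\le T}1/t$, and the constants in upper bounds are absolute.

\xhdr{Uncertain intervals and posterior samples}
Let $\Fcal_t$ be the history before $x_t$ arrives, including the random choices made so far. The \emph{uncertain interval} of an expert in group $z$ consists of the risks strictly above all those she has rejected in that group and strictly below all those she has accepted. Outside it, her decision is already known. The posterior is $\Pi$ conditioned on agreement with all observed decisions.\footnote{For a Beta prior this is a truncated Beta distribution. The update displayed in~\cite{valera} instead rescales a Beta density to the remaining interval. The two agree for the uniform prior; our results concern the exact posterior.}

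Let $\hat\theta_t$ be a fresh draw from the posterior. Then $(\hat\theta_t,x_t)$ and $(\theta,x_t)$ have the same law given $\Fcal_t$. We may thus replace $d_t^*$ by $d^*(\hat\theta_t,x_t)$ in both expectations above, which gives
\begin{equation}\label{eq:match}
\max\{R(T),\Rf(T)\}\le\EE\sum_{t=1}^T\|d_t-d^*(\hat\theta_t,x_t)\|_1.
\end{equation}
Finally, $\mu_z(B)$ denotes the expected number of cases in a batch that have group $z$ and risk in $B$. It is a measure of total mass at most $m$.

\section{Proposed Algorithms}
In this section, we first solve the problem for known thresholds. We then analyze posterior sampling for unknown thresholds and, finally, improve it with a shortlist. All three results hold with and without fairness constraints.

\xhdr{Decisions under known thresholds}
A \emph{class} is one of the four pairs $s=(z,d)$ of a group and a decision. Its set of \emph{extreme} experts, $E_s(\theta)$, consists of the $m$ experts with the smallest $\theta_{v,z}$ if $d=1$, and with the largest if $d=0$. Ties are broken by index.

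\begin{proposition}\label{prop:known}
An optimal assignment can be found by solving at most $(m+1)^2$ unweighted bipartite matching problems. It can be chosen so that every case $i$ goes to an expert in $E_{(z_i,d_i^*)}(\theta)$.
\end{proposition}
\begin{proof}
Sort each group by increasing risk. If an accepted case $i$ precedes a rejected case $j$ in group $z$, then $\theta_{a(i),z}\le p_i\le p_j<\theta_{a(j),z}$. Exchanging their experts exchanges their decisions, which preserves the benefits and does not decrease the utility. Hence some optimal assignment accepts exactly the last $k_z$ cases of each group $z$. For each pair $(k_0,k_1)$, join every case to the experts who would take the prescribed decision, and look for a matching that covers all cases. Return the best matching found.

Now suppose that case $i$ goes to an expert outside $E_{(z_i,d_i^*)}(\theta)$. The other cases occupy $m-1$ experts, so some member of this set is free, and she takes the same decision. Move case $i$ to her. Each case moves at most once.
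\end{proof}

\xhdr{Decisions under unknown thresholds}
Posterior sampling plays $a^*(\hat\theta_t,x_t)$ in round $t$.

\begin{theorem}\label{th:ps}
For every prior $\Pi$, every batch distribution $\Dcal$ and every choice of $a^*$, posterior sampling satisfies
\[
\max\{R(T),\Rf(T)\}\le18\,nH_T+16\,n\ln(m+1).
\]
\end{theorem}

The proof counts how often an expert receives a case from her uncertain interval. We do this in a form that also serves our second algorithm. Consider an algorithm that has in round $t$ an $\Fcal_t$-measurable \emph{plan} $a_t$, which maps thresholds $\vartheta$ and a batch $x$ to an assignment. It draws $\hat\theta_t$ and tosses an independent coin with heads probability $\rho$. On heads it plays $a_t(\hat\theta_t,x_t)$, and on tails it may deviate.

A \emph{seat} for group $z$ is a sequence of $\Fcal_t$-measurable occupants $w_t\in[n]\cup\{\emptyset\}$, with $w_0=\emptyset$. Round $t$ is an \emph{arrival} if $w_t\notin\{\emptyset,w_{t-1}\}$. Let $I_t$ be the uncertain interval of $w_t$ in group $z$ before round $t$, and let
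\[
\nu_{t,\vartheta}(B)=\Dcal\{x:\ a_t(\vartheta,x)\text{ gives $w_t$ a case of group $z$ with risk in }B\}.
\]
For an empty seat, $I_t=\emptyset$ and $\nu_{t,\vartheta}=0$. The seat is \emph{monotone} if, almost surely, $\nu_{t+1,\theta}\le\nu_{t,\theta}$ whenever $w_{t+1}=w_t$.

\begin{lemma}\label{lem:seat}
For a monotone seat, the expected number of rounds $t\le T$ in which $a_t(\hat\theta_t,x_t)$ gives $w_t$ a case of group $z$ with risk in $I_t$ is at most
\[
\Big(1+\frac8\rho\Big)H_T+\frac8\rho\,\EE\sum_{\text{arrivals }t\le T}\ln\big(1+t\,\mu_z(I_t)\big).
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu_z$ and define
\[
Q_t=\EE[\nu_{t,\theta}\mid\Fcal_t],\qquad Z_t=Q_t(I_t),\qquad\Phi_t=\sqrt{Q_t(I_t)\,\mu(I_t)}.
\]
Since $\hat\theta_t$ is a posterior sample, the quantity to bound is $\sum_t\EE Z_t$. Since $Q_t\le\mu$, we have $Z_t\le\Phi_t\le\mu(I_t)$.

Let $I'$ be the uncertain interval of $w_t$ after round $t$. Put $Q'=\EE[\nu_{t,\theta}\mid\Fcal_{t+1}]$ and $\Phi_t'=\sqrt{Q'(I')\mu(I')}$. Let $\Gcal$ be everything the algorithm knows just before it sees $d_t$. The law of $\theta$ given $\Gcal$ is its law given $\Fcal_t$. Therefore $\EE[Q'(B)\mid\Gcal]=Q_t(B)$ for every $\Gcal$-measurable interval $B$. As $I'\subseteq I_t$, Jensen's inequality gives $\EE[\Phi'_t\mid\Gcal]\le\Phi_t$.

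Suppose now that the coin shows heads and $w_t$ receives a case of group $z$ with risk $P\in I_t$. Given $\Fcal_t$, this event has probability $\rho Z_t$, and on it $P$ has law $Q_t(\cdot\cap I_t)/Z_t$. According to her decision, $I'$ is $I^-=I_t\cap[0,P)$ or $I^+=I_t\cap(P,1]$. Let $\pi^-$ and $\pi^+$ be the probabilities of the two decisions given $\Gcal$. Two applications of the Cauchy--Schwarz inequality yield
\[
\EE[\Phi_t'\mid\Gcal]\le\sum_{\pm}\sqrt{\pi^\pm Q_t(I^\pm)\mu(I^\pm)}\le\sqrt{\max_\pm Q_t(I^\pm)}\,\sqrt{\mu(I_t)}.
\]
Represent $P$ as the $U$-quantile of its law, with $U$ uniform on $[0,1]$. Then $Q_t(I^-)\le UZ_t$ and $Q_t(I^+)\le(1-U)Z_t$, also in the presence of atoms. Moreover, $\EE\sqrt{\max\{U,1-U\}}=\frac43(1-2^{-3/2})<\frac78$. With $\gamma=\rho/8$, we conclude that
\[
\EE[\Phi'_t\mid\Fcal_t]\le(1-\gamma Z_t)\Phi_t.
\]
Set $\Psi_t=\ln(1+t\Phi_t)$ and $\Psi_t'=\ln(1+(t+1)\Phi_t')$. By concavity of the logarithm and $Z_t\le\Phi_t$,
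\[
\EE[\Psi_t'\mid\Fcal_t]\le\frac1t+\Psi_t-\gamma Z_t\frac{t\Phi_t}{1+t\Phi_t}\le\Psi_t-\gamma Z_t+\frac{1+\gamma}{t}.
\]
If $t$ is not an arrival, then $\Psi_t\le\Psi'_{t-1}$ by monotonicity, where $\Psi_0'=0$. If it is, then $\Psi_t\le\ln(1+t\mu(I_t))$. Summing over $t$ and using $\Psi'_t\ge0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ps}]
Take $a_t=a^*$ and $\rho=1$, and give each pair $(v,z)$ a permanent seat. These $2n$ seats are monotone and their only arrival is at $t=1$. Both $\theta$ and $\hat\theta_t$ agree with all past decisions. So $d_t$ and $d^*(\hat\theta_t,x_t)$ differ only on cases that lie in the uncertain interval of their expert. Eq.~\ref{eq:match} and Lemma~\ref{lem:seat} give the bound $2n(9H_T+8\ln(1+m))$.
\end{proof}

\xhdr{Decisions with a shortlist}
Posterior sampling may pay $\log T$ for every expert, although by Proposition~\ref{prop:known} only $4m$ of them are needed. Our second algorithm confines it to $O(m)$ experts at a time and screens the others with rare tests. The algorithm knows $\Dcal$ and $T$, and uses the rule $a^*$ of Proposition~\ref{prop:known}. It has a parameter $r\ge2$, and we set $\epsilon_k=r^{-k}$ and $K=\lceil\ln T/\ln r\rceil$.

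\sub{Positions and levels}
Fix a class $s=(z,d)$ and let $M=\mu_z([0,1])$. If $d=1$, give a case of group $z$ and risk $p$ the \emph{position} $y=\mu_z([0,p))+\xi\mu_z(\{p\})$, where $\xi$ is an independent uniform variable on $[0,1]$. Give expert $v$ the \emph{level} $\tau_v=\mu_z([0,\theta_{v,z}))$. If $d=0$, replace these by $M-y$ and $M-\tau_v$.

This is the usual randomized quantile transform: the expected number of positions of a batch in an interval $W\subseteq[0,M]$ is its length $|W|$. Almost surely $y\ne\tau_v$, and $v$ takes decision $d$ exactly when $y>\tau_v$. Let $h(W)$ be the probability that a batch has a position in $W$. The function $h$ is subadditive and satisfies
\begin{equation}\label{eq:hit}
h(W)\le|W|\le m\,h(W).
\end{equation}
In particular, it is continuous in the endpoints of $W$.

\sub{Screening}
Each class keeps a set $C_s$ of \emph{candidates}, initially $[n]$, and a window, initially $W_0=[0,M]$. It runs passes $k=1,\dots,K$.

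Pass $k$ cuts $W_{k-1}$ at points $e_0<\dots<e_q\le e_{q+1}$, where $e_0$ and $e_{q+1}$ are its endpoints. The cells $[e_{j-1},e_j]$ with $j\le q$ have $h=\epsilon_k$, and the last cell has $h<\epsilon_k$. We put $e_j=e_0$ for $j<0$ and $e_j=e_{q+1}$ for $j>q+1$. For $j\in[q]$, the \emph{test} $(v,j)$ gives $v$ a case with position in cell $j$, and it \emph{succeeds} if she takes decision $d$. A test is run at most once per pass. The \emph{key} $\kappa_v$ is the least $j$ for which $(v,j)$ would succeed, or $q+1$ if there is none. Thus the test $(v,j)$ tells whether $\kappa_v\le j$.

Suppose that the class has so far confirmed $m'$ experts. The pass finds the $(m-m')$-th smallest key $\kappa^*$ in $C_s$ by randomized selection. That is, it picks a uniformly random pivot, finds her key by binary search, and compares each other key with it by at most two tests. It then stops, or recurses on the strictly smaller or the strictly larger keys. Next, it runs the tests $(v,\kappa^*-2)$ and $(v,\kappa^*+1)$, where these exist, for all $v\in C_s$. It \emph{confirms} the candidates with $\kappa_v\le\kappa^*-2$, \emph{discards} those with $\kappa_v\ge\kappa^*+2$, and removes both kinds from $C_s$. The new window is $W_k=[e_{\kappa^*-3},e_{\kappa^*+1}]$. Screening uses no observations other than its own tests.

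\sub{Shortlist and substitutes}
The four classes share a \emph{shortlist} $S$, initially empty, and all start \emph{open}. Before each round, the algorithm does the following.
\begin{enumerate}[noitemsep]
\item Every open class completes the passes that need no further test, and adds the experts it confirms to $S$.
\item While some open class has $|C_s\setminus S|\le8m$, that class adds $C_s$ to $S$, closes permanently and stops screening.
\item Every open class keeps $m$ \emph{substitutes} $w_{s,1},\dots,w_{s,m}\in C_s\setminus S$, distinct within and across classes. A substitute stays until she leaves $C_s\setminus S$. Vacancies are filled one at a time, uniformly among the members of $C_s\setminus S$ who are not currently substitutes.
\end{enumerate}

\sub{One round}
The plan $a_t(\vartheta,x)$ is $a^*(\vartheta,x)$, except that every case $i$ whose expert is outside $S$ goes to $w_{s,i}$, where $s=(z_i,d^*_i(\vartheta,x))$. If one of these substitutes does not exist, the plan is $a^*(\vartheta,x)$; we will see that this has probability zero.

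The algorithm draws $\hat\theta_t$ and rolls a fair die whose five faces are the four classes and a blank. Suppose that the face is an open class waiting for a test $(v,j)$, and that $x_t$ has a case in cell $j$. Then it modifies $a_t(\hat\theta_t,x_t)$ by giving the first such case to $v$. The planned case of $v$, if any, goes to the displaced expert. In every other event, it plays $a_t(\hat\theta_t,x_t)$.

We prove the following guarantee in Appendix~\ref{app:short}.

\begin{theorem}\label{th:short}
For every $\Pi$, every $\Dcal$ and every $r\ge2$, the shortlist algorithm, which knows $\Pi$, $\Dcal$ and $T$, satisfies
\[
\max\{R(T),\Rf(T)\}=O\Big(m\ln T+\frac{n\ln T}{\ln r}+mnr^2\Big).
\]
If $\ln T\ge m$, the choice $r=2+((\ln T)/m)^{1/3}$ makes this $O(\Lambda)$, with $\Lambda$ as in Eq.~\ref{eq:rate}. If $\ln T<m\le T$, posterior sampling itself achieves $O(\Lambda)$.
\end{theorem}

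\section{Lower Bounds}
In this section, we show that neither regret bound can be improved. The following theorem is proven in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that the following holds for $2\le m\le n$ and $T\ge n^2$, under no fairness constraints.
\begin{itemize}[noitemsep]
\item[(i)] For some $\Pi$ and $\Dcal$, every algorithm has $R(T)\ge c_0(1-c)\Lambda$, even if it knows $\Pi$, $\Dcal$ and $T$.
\item[(ii)] For some $\Pi$ and $\Dcal$, posterior sampling has $R(T)\ge c_0(1-c)\,n\ln T$, for every choice of $a^*$.
\end{itemize}
\end{theorem}

In this range, for fixed $c$, the worst-case regret of posterior sampling thus exceeds the optimum by a factor of order $\min\{n/m,\ \ln(2+(\ln T)/m)\}$. The factor is constant when $n=3m$, as in the experiments of~\cite{valera}, and it is always $O(\log\log T)$.

The optimal rate is the same if there is no prior. Write $R_\theta(T)$ for the expected regret under fixed thresholds $\theta$.

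\begin{corollary}\label{cor:minimax}
Fix $c$, and let $2\le m\le n$ and $T\ge n^2$. Under no fairness constraints,
\[
\sup_{\Dcal}\ \inf_{\mathrm{algorithms}}\ \sup_\theta R_\theta(T)=\Theta(\Lambda),
\]
where the algorithm may be randomized and may depend on $\Dcal$ and $T$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{th:lower}. For the upper bound, let $\delta=1/(2nmT^2)$. Choose a finite set $\mathcal N$ of threshold matrices such that every $\theta$ has a $\theta'\in\mathcal N$ with $|\mu_z([0,\theta_{v,z}))-\mu_z([0,\theta'_{v,z}))|\le\delta$ for all $v,z$. The vectors $(R_{\theta'}(T))_{\theta'\in\mathcal N}$ of randomized algorithms form a bounded convex set. By the minimax theorem and Theorem~\ref{th:short}, one algorithm has regret $O(\Lambda)$ on all of $\mathcal N$. With probability at least $1-2nT\delta$, the thresholds $\theta$ and $\theta'$ give the same decision for every expert and every case that arrives. The total regret always lies in $[0,mT]$, so $R_\theta(T)\le R_{\theta'}(T)+1$.
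\end{proof}

\xhdr{The role of the assumptions}
The lower bounds need $m\ge2$. For $m=1$ and no fairness constraints, send a case with $p\ge c$ to the expert whose largest rejected risk in its group is smallest (taken as $-\infty$ if there is none). If she incurs regret, she has rejected a risk that the expert with the smallest threshold accepts, so she is never chosen again for this class. Treating $p<c$ symmetrically gives regret at most $4(n-1)$ on every sequence. For $m\ge2$, in contrast, risks that may depend on the thresholds force linear regret (Appendix~\ref{app:lower}).

\section{Conclusions}
In this paper, we have shown that, for i.i.d.\ batches, posterior sampling learns to assign cases to threshold experts with Bayesian regret logarithmic in the horizon and linear in the size of the pool. For a known batch distribution, $2\le m\le n$ and $T\ge n^2$, we have also determined the optimal regret up to a constant factor.

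Several questions remain. The shortlist algorithm uses the batch distribution, and the prior-free algorithm of Corollary~\ref{cor:minimax} is not explicit. We do not know whether the rate $\Lambda$ is attainable with neither a prior nor this distribution. Our fairness guarantee bounds the expected total violation and allows violations in individual rounds. Finally, the analysis relies on deterministic decisions, and experts whose decisions are noisy would call for different arguments.

\appendix
\section{Proof of Theorem~\ref{th:short}}\label{app:short}
We first establish the properties of the screening and of the substitutes of a fixed class $s=(z,d)$. Let $\beta$ be the $m$-th smallest of the levels $\tau_1,\dots,\tau_n$. Every expert in $E_s(\theta)$ has level at most $\beta$.

\begin{lemma}\label{lem:screen}
Almost surely, after $k\ge0$ completed passes:
\begin{itemize}[noitemsep]
\item[(a)] confirmed experts have level strictly below $\beta$, and discarded experts strictly above $\beta$;
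\item[(b)] $W_k$ contains $\beta$ and the levels of all candidates, and $h(W_k)\le4\epsilon_k$;
\item[(c)] the uncertain interval $I$ of every candidate in group $z$ satisfies $\mu_z(I)\le4m\epsilon_k$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction; the case $k=0$ is immediate. Before pass $k$, part (a) shows that $m'<m$ and that $\beta$ is the $(m-m')$-th smallest level of a candidate. Each candidate has $e_{\kappa_v-2}\le\tau_v\le e_{\kappa_v}$. The left inequality is strict if $\kappa_v\ge2$, and the right one is strict if $\kappa_v\le q$. Taking order statistics gives $e_{\kappa^*-2}\le\beta\le e_{\kappa^*}$, and (a) follows. The remaining candidates have keys within $1$ of $\kappa^*$, so their levels lie in $W_k$. This window consists of at most four cells, which proves (b).

Each remaining candidate has failed in cell $\kappa^*-2$ and succeeded in cell $\kappa^*+1$. If one of these tests does not exist, the corresponding endpoint of $W_k$ is inherited from $W_{k-1}$. Positions are monotone in the risk. Hence, by induction, her decision is known on every case with position outside $W_k$. So $\mu_z(I)\le|W_k|$, and Eq.~\ref{eq:hit} gives (c).
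\end{proof}

Each class confirms fewer than $m$ experts and adds at most $8m$ more when it closes. Thus $|S|\le36m$. Extreme experts are never discarded, so $E_s(\theta)\subseteq S\cup C_s$, and $E_s(\theta)\subseteq S$ if $s$ is closed. All substitutes needed by $a_t(\theta,\cdot)$ therefore exist. Almost surely the same holds for $a_t(\hat\theta_t,\cdot)$.

Let $C^k$ be the set of candidates during pass $k$. Let $\sigma_k$ be the number of rounds $t\le T$ in which the class is open and pass $k$ is running. If the pass never starts, $C^k=\emptyset$ and $\sigma_k=0$.

\begin{lemma}\label{lem:tests}
Given $\theta$ and the history at the start of pass $k$, the expectation of $\sigma_k$ is $O(r|C^k|/\epsilon_k)$. The expected total number of tests is $O(nK+\ln T+mnr)$.
\end{lemma}
\begin{proof}
The position used in a test $(v,j)$ has a law that depends only on the cell, whatever the past. We may therefore regard these positions as drawn independently before the pass. This fixes all the keys independently of the pivots.

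Let $N=|C^k|$. A pass that occupies any round has $N>8m$. With probability bounded away from zero, a pivot leaves at most three quarters of the current keys. So selection uses $O(N)$ comparisons and $O(\ln N)$ pivots in expectation. By Eq.~\ref{eq:hit}, $q\epsilon_k\le|W_{k-1}|\le4m\epsilon_{k-1}$. Hence $q\le4mr$, and a binary search takes $O(\ln(mr))$ tests. The expected number of tests in the pass is thus $O(N+\ln N\ln(mr))=O(Nr)$. A waiting test is run in each round with probability $\epsilon_k/5$, which proves the first claim.

The pivots of a pass have distinct keys. In a completed pass, their number is thus at most $3$ plus the number of candidates removed. In an unfinished pass, it is at most the number of candidates. So there are at most $3K+n$ pivots in total. The expected number of tests is therefore $O(nK+(K+n)\ln(mr))=O(nK+\ln T+mnr)$.
\end{proof}

Let $\Hcal$ be generated by $\theta$ and by all batches, positions, dice and pivot choices. It determines the entire screening of all four classes, including the shortlist. The randomness used to draw substitutes is independent of $\Hcal$.

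\begin{lemma}\label{lem:subs}
In any round in which $s$ is open, $\PP(w_{s,i}=v\mid\Hcal)\le11/|C_s|$ for all $i$ and $v$. Given $\Hcal$, the expected number of experts who ever serve as $w_{s,i}$ is at most $1+2H_n$.
\end{lemma}
\begin{proof}
Condition on $\Hcal$. The set $V=C_s\setminus S$ then shrinks deterministically, and $|V|>8m$ while $s$ is open. We claim that each $v\in V$ is $w_{s,i}$ with probability at most $1/(|V|-4m)$. This holds initially, because every draw is uniform over at least $|V|-4m$ experts. If $V$ shrinks to $V'$, a vacancy occurs with probability at most $|V\setminus V'|/(|V|-4m)$. If $s$ is still open, the probability for $v\in V'$ becomes at most
\[
\frac1{|V|-4m}\Big(1+\frac{|V\setminus V'|}{|V'|-4m}\Big)=\frac1{|V'|-4m}.
\]
This proves the claim. Since $|C_s|\le|V|+36m\le5.5|V|$, we get $1/(|V|-4m)\le2/|V|\le11/|C_s|$. The expected number of replacements is at most $\sum2|V\setminus V'|/|V|\le2H_n$.
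\end{proof}

We now bound the right-hand side of Eq.~\ref{eq:match}. By the triangle inequality, $\|d_t-d^*(\hat\theta_t,x_t)\|_1$ is at most the sum of three terms:
\begin{enumerate}[noitemsep]
\item the number of decisions changed by a test, which is at most $2$ if a test is run;
\item the number of \emph{uncertain cases}, which lie in the uncertain interval of the expert that $a_t(\hat\theta_t,x_t)$ gives them to;
\item the number of \emph{misses}, $\|d(a_t(\hat\theta_t,x_t),\hat\theta_t,x_t)-d^*(\hat\theta_t,x_t)\|_1$.
\end{enumerate}
Lemma~\ref{lem:tests} bounds the total of the first term.

\xhdr{Uncertain cases}
We apply Lemma~\ref{lem:seat} with $\rho=1/5$, counting the blank face as heads. For each $j\le36m$ and each group, create a seat for the $j$-th expert to join $S$. From then on, the plan gives her exactly the case that $a^*$ gives her, so the seat is monotone. It has at most one arrival. These seats contribute $O(m\ln(mT))$.

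Next, create a seat for each substitute $w_{s,i}$, in the group of $s$. Under $\theta$, she receives case $i$ exactly when its class is $s$ and its expert under $a^*$ is outside $S$. As $S$ only grows, this seat is monotone. Consider an arrival in round $t$, after $k$ completed passes of $s$. If $k<K$, then $t\le\sigma_1+\dots+\sigma_{k+1}$. If $k=K$, then $t\epsilon_k\le1$. By Lemma~\ref{lem:screen}(c), in both cases
\[
t\mu_z(I_t)\le4mY,\qquad\text{where } Y=1+\sum_{k=0}^{K-1}\epsilon_k(\sigma_1+\dots+\sigma_{k+1}).
\]
The variable $Y$ is $\Hcal$-measurable, and $\EE Y=O(Knr^2)$ by Lemma~\ref{lem:tests}. By Lemma~\ref{lem:subs} and Jensen's inequality, the expected sum over arrivals in Lemma~\ref{lem:seat} is at most
\[
(1+2H_n)\ln(1+4m\,\EE Y)=O\big(\ln^2(nKr)\big)=O(n+K+r).
\]
There are $4m$ such seats. Altogether, the expected number of uncertain cases is $O(m\ln T+mn+mK+mr)$.

\xhdr{Misses}
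The expected number of misses is unchanged if we replace $\hat\theta_t$ by $\theta$. Fix an open class $s$, and let $g_v$ be the value of $h$ on the interval between $\tau_v$ and $\beta$. In a miss of class $s$, a case $i$ with position $y$ is moved from some $v\in E_s(\theta)\cap C_s$ to $w_{s,i}$, and $\tau_v<y<\tau_{w_{s,i}}$. Then $y\in[\tau_v,\beta]$ or $y\in[\beta,\tau_{w_{s,i}}]$. An assignment gives each expert at most one case. So, given $\Fcal_t$ and $\theta$, the expected number of these misses in round $t$ is at most
\[
\sum_{v\in E_s(\theta)\cap C_s}g_v+\sum_{i=1}^mg_{w_{s,i}}.
\]
After pass $K$, this is at most $8m\epsilon_K\le8m/T$, so those rounds contribute at most $8m$. For the earlier rounds, we condition on $\Hcal$ and use Lemma~\ref{lem:subs}, and then Lemma~\ref{lem:tests}. Their contribution is at most
\begin{align*}
&\EE\sum_{k:\,C^k\ne\emptyset}\sigma_k\Big(\sum_{v\in E_s(\theta)\cap C^k}g_v+\frac{11m}{|C^k|}\sum_{v\in C^k}g_v\Big)\\
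&\qquad\le O(r)\,\EE\Big[n\sum_{v\in E_s(\theta)}\ \sum_{k:\,v\in C^k}\frac{g_v}{\epsilon_k}+m\sum_{v\in[n]}\ \sum_{k:\,v\in C^k}\frac{g_v}{\epsilon_k}\Big].
\end{align*}
If $v\in C^k$, Lemma~\ref{lem:screen}(b) gives $g_v\le4\epsilon_{k-1}=4r\epsilon_k$. Each inner sum is thus geometric with largest term at most $4r$, and so it is at most $8r$. The expected number of misses is $O(mnr^2)$.

\xhdr{Choice of the parameter}
Adding the three terms gives $O(m\ln T+nK+mnr^2)$, which is the stated bound. Let $\lambda=(\ln T)/m$. If $\lambda\ge1$ and $r=2+\lambda^{1/3}$, then $\ln r\ge\frac13\ln(2+\lambda)$ and $r^2=O(\lambda/\ln(2+\lambda))$, so the bound is $O(\Lambda)$. If $\lambda<1$ and $m\le T$, then $\Lambda\ge n\ln T/\ln3$, and Theorem~\ref{th:ps} gives $O(\Lambda)$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
The notation of this appendix is independent of that of the shortlist algorithm. Let $L=\ln T$ and $\Delta=(1-c)/4$. All cases belong to one group. Without fairness constraints, the regret of every round is nonnegative.

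\xhdr{A family of instances}
Let $J\le m-1$ and choose $c+2\Delta=e_0<e_1<\dots<e_J<1$. We call $(e_{j-1},e_j]$ \emph{block} $j$. A fixed expert $v_0$ has threshold $c+\Delta$. For each $j\in[J]$, a further expert $v_j$ has a threshold $\vartheta_j$ in block $j$. All other experts have threshold $1$.

For $p$ in block $j$, the batch $x(p)$ has $j+1$ cases with risks
\[
c+\Delta,\ e_1,\ \dots,\ e_{j-1},\ p,
\]
and $m-j-1$ fillers of risk $c$, which everybody rejects. We call the case of risk $p$ the \emph{probe}. The regret on $x(p)$ is at least $\Delta$ in each of the following events.
\begin{itemize}
\item[(A)] \emph{$\vartheta_j\le p$ and the probe does not go to $v_j$.} The optimum accepts all $j+1$ cases. Without the probe, $v_j$ accepts nothing, so only the $j$ experts $v_0,\dots,v_{j-1}$ can accept a case. A case worth at least $\Delta$ is lost.
\item[(B)] \emph{The probe is rejected.} The utility is then at most $\Delta+\sum_{i=1}^{j-1}(e_i-c)$. Giving the probe to $v_0$ and $e_i$ to $v_i$ earns at least $2\Delta+\sum_{i=1}^{j-1}(e_i-c)$.
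\end{itemize}

\xhdr{An instance with regret $\Omega(\Delta mL)$}
Take $J=m-1$ and fix $v_1,\dots,v_J$. Let the $\vartheta_j$ be independent and uniform in their blocks. Each batch is $x(p)$, with $p$ uniform in a uniformly random block $j$. By (A) and (B), the algorithm loses at least $\Delta$ unless it guesses whether $\vartheta_j\le p$. Reveal this label after each round; the labels determine all decisions.

Suppose that block $j$ has had $i$ probes. Then $\vartheta_j$ is conditionally uniform on a subinterval whose relative length has mean $2/(i+2)$. The best guess on a new probe in this block errs with probability one quarter of that relative length. In round $t$ we have $\EE\,i=(t-1)/J$, so Jensen's inequality gives
\[
R(T)\ge\frac{\Delta J}2\sum_{t=1}^T\frac1{t-1+2J}\ge\frac{\Delta J}2\ln\Big(1+\frac T{2J}\Big)\ge\frac{\Delta mL}{16}.
\]
The last step uses $m/2\le J\le\sqrt T$ and $1+\sqrt T/2\ge T^{1/4}$. This proves both parts of the theorem if $n<100m$. From now on, $n\ge100m\ge200$.

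We note in passing what happens without i.i.d.\ batches. If every probe is the midpoint of the values of $\vartheta_1$ consistent with the earlier labels, then every label is a fair coin given the past, and $R(T)\ge\Delta T/2$.

\xhdr{An instance with regret $\Omega(\Delta nL/\ln(2+L/m))$}
Let $J=\min\{m-1,\lfloor L/3\rfloor\}\ge1$. Let $r\ge2$ be the largest integer with $Jr\ln r\le L/2$, and put $K=Jr$. Maximality gives $K\ge L/(3\ln(r+1))$. Also $r\le L/J\le\max\{2L/m,6\}$. Hence
\begin{equation}\label{eq:K}
K=\Omega\big(L/\ln(2+L/m)\big)\qquad\text{and}\qquad r^K\le\sqrt T.
\end{equation}
Choose $e_0<p_1<\dots<p_K<1$ and set $e_j=p_{jr}$. The experts $v_1,\dots,v_J$ are drawn uniformly without replacement from those other than $v_0$. Independently, each $\vartheta_j$ is uniform on the $r$ points $p_k$ of block $j$. With probability $r^{-k}$, the batch is $x(p_k)$ and has \emph{type} $k$. With the remaining probability it consists of fillers.

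Let $\eta=\lfloor n/200\rfloor$. Fix $k$ such that $p_k$ is among the first $\lfloor r/2\rfloor$ points of its block $j$. We show that the rounds of type $k$ contribute at least $\Delta\eta/8$ to $R(T)$.

Put $t_k=\eta r^{k+1}$, which is at most $n\sqrt T\le T$. Let $G$ be the event that, in the first $t_k$ rounds, at least $\eta r$ batches have type $k$, and the batches of larger type contain at most $n/8$ cases of risk at least $p_k$. A binomial variable with an integer mean has that mean as its median~\cite{kaas}, so the first condition holds with probability at least $1/2$. A batch of type $k+i$ has at most $i+1$ cases of risk at least $p_k$. The expected number of such cases is thus at most $t_k\sum_{i\ge1}(i+1)r^{-k-i}\le6\eta$. By Markov's inequality, $\PP(G)\ge1/2-48\eta/n\ge1/4$.

Fix batches in $G$, the randomness of the algorithm, and $(v_i,\vartheta_i)$ for all $i\ne j$. Then $v_j$ is uniform among $n-J$ \emph{suspects} and is independent of $\vartheta_j$. Consider the \emph{reference run}, in which all suspects have threshold $1$; the algorithm may be extended arbitrarily to impossible histories. Stop this run as soon as $\lceil n/8\rceil$ probes of type $k$ have gone to suspects, or after round $t_k$ if that never happens by then.

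Batches of type below $k$ have no risk as large as $p_k$. So at most $n/4+1\le(n-J)/2$ suspects receive a risk of at least $p_k$ in the reference run. With probability at least $1/2$, $v_j$ is not among them. If in addition $\vartheta_j\ge p_k$, the true run coincides with the reference run until it stops. There are two possibilities.
\begin{itemize}[noitemsep]
\item The reference run gives $\lceil n/8\rceil$ probes of type $k$ to suspects. We have $\vartheta_j\ge p_k$ with probability at least $1/2$, and then (B) applies to each of these probes.
\item It does not. We have $\vartheta_j=p_k$ with probability $1/r$, and then (A) applies to at least $\eta r$ rounds of type $k$.
\end{itemize}
The rounds of type $k$ therefore contribute at least $\frac14\cdot\frac12\cdot\Delta\min\{n/16,\eta\}=\Delta\eta/8$. There are $J\lfloor r/2\rfloor\ge K/3$ admissible values of $k$, and their rounds are disjoint. So $R(T)=\Omega(\Delta nK)$. By Eq.~\ref{eq:K}, one of the two instances has regret $\Omega(\Delta\Lambda)$, which proves (i).

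\xhdr{An instance for posterior sampling}
Take $J=1$, $K=\lfloor\frac14\log_2T\rfloor$ and $e_0<p_1<\dots<p_K=e_1$. The batch is $x(p_k)$ with probability $2^{-k}$, and otherwise consists of fillers. With prior probability $1/2$, the pair $(v_1,\vartheta_1)$ is uniform on $([n]\setminus\{v_0\})\times\{p_1,\dots,p_K\}$. With probability $1/2$, every expert other than $v_0$ has threshold $1$. Condition on this second event, in which (B) still holds.

For $v\ne v_0$, let $k_v$ be the largest type of a probe that $v$ has rejected so far, initially $0$. The surviving pairs are the $(v,p_k)$ with $k>k_v$, and they share one posterior mass $\omega\ge1/(2nK)$. By (A) and (B), a probe of type $k$ goes to $v$ exactly when the sample is a pair $(v,p_{k'})$ with $k'\le k$. In a given round, $v$ thus receives a probe of type $k$ with probability $2^{-k}\max\{k-k_v,0\}\,\omega$.

Given that she receives a probe, $k_v$ increases by $i$ with probability proportional to $i2^{-i}$, for $1\le i\le K-k_v$. The mean increase is at most $\sum_{i\ge1}i^22^{-i}/\sum_{i\ge1}i2^{-i}=3$. Moreover, while $k_v<K$, each round sets $k_v=K$ with probability at least $1/(2nK2^K)\ge1/(n4^K)\ge1/T$. So the final value of $k_v$ has mean at least $K/2$, and $v$ receives at least $K/6$ probes in expectation. She rejects all of them. By (B),
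\[
R(T)\ge\frac12\cdot(n-1)\cdot\frac K6\cdot\Delta=\Omega(\Delta nL),
\]
which proves (ii). \qed

\end{document}
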